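\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\err}{\mathrm{err}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\NDCG}{\mathrm{NDCG}}
\newcommand{\DCG}{\mathrm{DCG}}
\newcommand{\KL}{\mathrm{KL}}

\title{Standard NDCG Is Optimal Among All Ranking Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking measure is used to decide which of two ranking functions is better. Wang et al.\ (2013) proved that NDCG with the logarithmic discount eventually makes this decision consistently, and noted that there was no theoretical evidence for the optimality of this discount. We prove that it is optimal, among discounts and among all ranking measures, linear or not. Call one ranking function $\eps$-better than another if it is no worse at any depth and leads by $\eps\sqrt t$ at some depth $t$. Here $\sqrt t$ is the scale of the sampling error at that depth. We show that standard NDCG finds the better function with confidence $1-\delta$ from $(2V+o(1))\eps^{-4}\log(1/\delta)$ items, where $V$ is an absolute constant. In the high confidence regime no ranking measure improves even the constant. For binary relevance, optimality also holds locally around every tie. We next prove a converse: every measure with this local optimality gives the same limiting verdict as standard NDCG on all pairs with different mean precision, even when neither function dominates the other. Finally, a rule that compares the two lists directly needs only $O(\eps^{-2}\log(1/\delta))$ items. Summarizing each list by one number therefore has a quadratic cost.
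\end{abstract}

\section{Introduction}

Ranking functions for search and recommendation are chosen by comparison. Each candidate orders a dataset, a ranking measure turns the resulting list into a number, and the larger number wins. Any function of the list can serve as a measure, so one would like a principle for choosing among them.

A common choice is the Normalized Discounted Cumulative Gain (NDCG) \cite{JK} with the discount $1/\log(1+r)$ at rank $r$, called \emph{standard} NDCG. The ability of measures to separate systems has been studied experimentally \cite{Sakai}, and discounts have been fitted to data to make evaluation more stable \cite{KA}. Diaz and Ferraro \cite{DF} observed that comparing two lists directly separates systems better than the usual measures do. Another line of work takes NDCG as given and asks which surrogate losses are consistent with it \cite{RTY}.

A theory of NDCG as an evaluation measure was begun by Wang, Wang, Li, He, Liu and Chen \cite{Wang}. They showed that standard NDCG tends to $1$ for every ranking function, and yet \emph{consistently distinguishes} any two functions with different H\"older continuous relevance curves. This establishes that the logarithmic discount is feasible. It gives no bound on the amount of data needed in terms of the gap between the functions, and it does not compare NDCG with measures of other forms. Three questions remain, the first of which is raised in \cite{Wang}.
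\begin{itemize}
\item Is the logarithmic discount optimal in any sense?
\item Can a measure that is not a discounted sum do better, or equally well?
\item What is lost by scoring each list separately?
\end{itemize}

The closest mathematical work is in nonparametric testing. Given the labels, DCG is a linear rank statistic \cite{CV}. After rescaling, the logarithmic discount approaches the scores of Savage \cite{Savage}. The minimum power of tests against one-sided alternatives was studied in \cite{Chapman,BMT}, and Doksum \cite{Doksum} proved an asymptotic minimax property of the Wilcoxon statistic for one-sided alternatives at a given Kolmogorov distance (see also \cite{DT}). We borrow from these works the idea of a least favorable alternative concentrated on one short interval. Our upper bound uses the linearization of Chernoff and Savage \cite{CS}. In testing, linear statistics cannot be optimal among all procedures for such alternatives, because tests of Kolmogorov--Smirnov type beat them. Our main observation is that a ranking measure cannot imitate those tests, since its verdicts never form a cycle.

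\subsection{Our Results}

Suppose that at every cut-off $f_0$ retrieves at least as much relevance as $f_1$, in expectation. Then the correct verdict is not in doubt, and we can ask how much data a measure needs to reach it. The number of relevant items among the top $k$ fluctuates on the scale $\sqrt k$. We therefore measure a lead in the top fraction $t$ of the list in units of $\sqrt t$. This yardstick refers to no discount, and it makes leads at all depths equally hard to detect, up to constants (Theorem~\ref{thm:head}).

Our first result is that standard NDCG has the smallest worst-case sample complexity of all ranking measures, including the leading constant. For intuition, exchange two adjacent blocks of $z\sqrt k$ irrelevant and $z\sqrt k$ relevant items near rank $k$. With discount $D$, this changes DCG by about $z^2k|D'(k)|$. Equally significant exchanges get equal credit when $k|D'(k)|$ is constant, as it nearly is for $1/\log(1+k)$. The main work is to show that no nonlinear measure does better. We construct a closed cycle of about $\eps^{-2}$ ranking functions, each of which becomes $\eps$-better than its predecessor after a small change of the distribution. Every measure must get one step of the cycle wrong.

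Our second result is that optimality determines the measure's limiting verdicts. If a measure is optimal near every tie, then it agrees with standard NDCG on every binary pair with different mean precision. Thus efficiency on the uncontroversial comparisons dictates how gains near the top are traded against losses further down. Power discounts, cut-offs at a fixed fraction of the list, AUC and average precision all fail this test.

We then show that head-to-head comparison is quadratically more efficient than every ranking measure, and we identify the optimal measure for other power-law yardsticks. No smoothness of the relevance curves is assumed anywhere.

Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:main} states the theorems. The proofs are in Appendices~\ref{app:key}--\ref{app:head}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{Wang}. A dataset $S_n$ consists of $n$ i.i.d.\ copies of $(X,Y)$. The gain $Y$ lies in a finite set $\mc Y\subset[0,1]$ containing $0$ and $1$. A ranking function $f$ assigns a real score to each instance, and $f(X)$ is assumed to have no atoms. Sorting by decreasing score gives the labels $y^f_{(1)},\dots,y^f_{(n)}$.

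\begin{definition}
A \emph{ranking measure} $M$ is any sequence of functions $M_n:\mc Y^n\to\mathbb R$. We write $M(f,S_n)=M_n(y^f_{(1)},\dots,y^f_{(n)})$. For a nonnegative nonincreasing discount $D$, let $\DCG_D=\sum_r y^f_{(r)}D(r)$. Then $\NDCG_D$ is $\DCG_D$ divided by its maximum over all orderings, with $0/0=0$. Without a subscript, $D(r)=1/\log(1+r)$.
\end{definition}

The \emph{depth} of $x$ under $f$ is $\Pr[f(X)\ge f(x)]$. Let $U_i$ be the depth of $X$ under $f_i$; it is uniform on $[0,1]$. We identify a \emph{pair} $(f_0,f_1)$ with the law $P$ of $(U_0,U_1,Y)$. Every law with uniform $U_0$ and $U_1$ arises in this way, and these laws form a compact set $\mc P$ in the weak topology. A pair is \emph{binary} if $Y\in\{0,1\}$ almost surely. The \emph{gain curves} of a pair, their slopes and their difference are
\[
G_i(t)=\E\big[Y\mathbf 1\{U_i\le t\}\big],\qquad \eta_i=G_i'\in[0,1],\qquad \Delta=G_0-G_1 .
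\]
The function $\Delta$ is $1$-Lipschitz and vanishes at $0$ and $1$.

\begin{definition}\label{def:better}
We say that $f_0$ is \emph{$\eps$-better} than $f_1$ if $\Delta\ge0$ everywhere and $\Delta(t)\ge\eps\sqrt t$ for some $t>0$. A pair is \emph{$\eps$-separated} if one of its functions is $\eps$-better than the other. It is a \emph{tie} if $\Delta\equiv0$.

A measure \emph{errs} if it does not give the better function a strictly larger value. Let $\err_n(M,\eps,\mc N)$ be the supremum of the probability of error over the $\eps$-separated pairs in $\mc N\subset\mc P$. We omit $\mc N$ when $\mc N=\mc P$.
\end{definition}

Without a condition such as $\Delta\ge0$, no measure has a uniform guarantee. To see this, take binary $Y$, depths that are independent given $Y$, and slopes $\eta_{0},\eta_1=(1\pm\cos(2\pi t+a))/2$. Then $\|\Delta\|_\infty\ge1/(2\pi)$, and adding $\pi$ to $a$ exchanges the two functions. By continuity, for every $M$ and $n$ there is an $a$ at which they are equally likely to win.

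Put $m(t)=1/t$. For a gain curve $G$ with slope $\eta$, define
\begin{equation}\label{eq:defs}
\Phi(G)=\int_0^1G(t)m(t)\ud t,\qquad \psi_G(u,y)=\int_u^1(y-\eta(t))m(t)\ud t .
\end{equation}
Since $G(t)/t$ is the precision at depth $t$, we call $\Phi$ the \emph{mean precision}. The noise level $\sigma(P)$ of a pair and the constant $V$ are given by
\[
\sigma^2(P)=\mathrm{Var}\big(\psi_{G_0}(U_0,Y)-\psi_{G_1}(U_1,Y)\big),\qquad V=\sup\{\sigma^2(T):T\text{ is a tie}\}.
\]
Lemma~\ref{lem:sigma} shows that $V$ does not depend on $\mc Y$ and that $\pi^2/12\le V\le\pi^2/3$.

\section{Main Results}\label{sec:main}

Section~\ref{sec:opt} states the optimality of standard NDCG and Section~\ref{sec:uniq} the converse. Section~\ref{sec:head} treats rules that see both lists, and Section~\ref{sec:other} treats other yardsticks.

\subsection{Optimality of Standard NDCG}\label{sec:opt}

\begin{theorem}\label{thm:global}
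For every $\theta\in(0,1)$ there are $C,\eps_0>0$ such that, for all $0<\eps\le\eps_0$, all $n\ge1$ and every ranking measure $M$,
\[
\err_n(\NDCG,\eps)\le C\exp\Big(-(1-\theta)\frac{n\eps^4}{2V}\Big),\qquad
\err_n(M,\eps)\ge\eps^C\exp\Big(-(1+\theta)\frac{n\eps^4}{2V}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:key}. The competitor $M$ may be designed for the given $n$ and $\eps$, whereas NDCG uses one fixed discount. Solving the two bounds for $n$ gives the sample complexity.

\begin{corollary}
Let $N(M,\eps,\delta)$ be the least $N$ such that $\err_n(M,\eps)\le\delta$ for all $n\ge N$. If $\eps\to0$ and $\log(1/\delta)/\log(1/\eps)\to\infty$, then
\[
N(\NDCG,\eps,\delta)\ \sim\ \inf_M N(M,\eps,\delta)\ \sim\ \frac{2V\log(1/\delta)}{\eps^4}.
\]
\end{corollary}

A worst-case result could be driven by one unusual distribution. The next theorem shows that this is not the case. NDCG is optimal near every binary tie with positive noise level, whatever the quality of the two functions and whatever the dependence between them.

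\begin{theorem}\label{thm:local}
Let $T$ be a binary tie, $\sigma=\sigma(T)$ and $\theta\in(0,1)$.
\begin{enumerate}
\item[(a)] There are a neighborhood $\mc N$ of $T$ and $C,\eps_0>0$ such that, for all $n$ and $\eps\le\eps_0$,
\[
\err_n(\NDCG,\eps,\mc N)\le C\exp\big(-n\eps^4/(2\sigma^2+\theta)\big).
\]
\item[(b)] Suppose $\sigma>0$. For every neighborhood $\mc N$ of $T$ there are $C,\eps_0>0$ such that, for all $M$, $n$ and $\eps\le\eps_0$,
\[
\err_n(M,\eps,\mc N)\ge\eps^C\exp\big(-(1+\theta)n\eps^4/(2\sigma^2)\big).
\]
\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:key}.

\subsection{Characterization of Optimal Measures}\label{sec:uniq}

\begin{definition}
A ranking measure $M$ is \emph{efficient} if, at every binary tie $T$,
\[
\sup_{\mc N}\ \liminf_{\eps\to0}\ \liminf_{n\to\infty}\ \frac{-\log\err_n(M,\eps,\mc N)}{n\eps^4}=\frac1{2\sigma^2(T)} .
\]
The supremum is over neighborhoods of $T$, and $1/0=\infty$.
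\end{definition}

By Theorem~\ref{thm:local}, the left side never exceeds the right side, and standard NDCG is efficient. Efficiency refers only to nearly tied pairs in which one function dominates the other. Nevertheless it controls pairs that are far apart and whose gain curves cross.

\begin{theorem}\label{thm:unique}
Let $M$ be efficient. For every binary pair with $\Phi(G_0)>\Phi(G_1)$ there is $c>0$ such that
\[
\Pr[M(f_0,S_n)\le M(f_1,S_n)]\le e^{-cn}\qquad\text{for all large }n .
\]
In particular, $M$ consistently distinguishes the pair in the sense of \cite{Wang}, and it prefers the same function as standard NDCG.
\end{theorem}

\begin{corollary}\label{cor:discount}
Suppose NDCG with discounts $D_n$, which may depend on $n$, is efficient. Then there are $a_n>0$ such that
\[
\frac{D_n(\lceil sn\rceil)-D_n(\lceil tn\rceil)}{a_n}\to\log\frac ts\qquad(0<s<t<1).
\]
\end{corollary}

Both are proved in Appendix~\ref{app:unique}. Corollary~\ref{cor:discount} rules out every power discount $r^{-\beta}$, every cut-off $k\le cn$ with $c<1$, and AUC, which corresponds to a linear discount.

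Average precision is not efficient either. By summation by parts it converges in probability to $(p^2+\int_0^1G^2t^{-2}\ud t)/(2p)$, where $p=G(1)$. At a smooth nonlinear $G$ with $0<G'<1$, the gradient of this limit is proportional to $G(t)/t^2$ and so not to $1/t$. A small perturbation of $G$ therefore raises $\Phi$ and lowers the limit, contrary to Theorem~\ref{thm:unique}.

\subsection{Head-to-Head Comparison}\label{sec:head}

Let $\hat G_i$ be the piecewise linear function on $[0,1]$ with $\hat G_i(k/n)=\frac1n\sum_{r\le k}y^{f_i}_{(r)}$, and let $\hat\Delta=\hat G_0-\hat G_1$.

\begin{theorem}\label{thm:head}
\begin{enumerate}
\item[(a)] Prefer $f_0$ if $\sup_t\hat\Delta(t)/\sqrt t>\sup_t(-\hat\Delta(t))/\sqrt t$, and prefer $f_1$ otherwise. On every $\eps$-separated pair this rule errs with probability at most $(160/\eps)e^{-n\eps^2/1000}$.
\item[(b)] For all $0<t\le1/2$ and $0<h\le t/4$ there is a pair with $\Delta\ge0$ and $\max\Delta=\Delta(t)=h$ that has the following property. Every rule based on $n$ samples of $(U_0,U_1,Y)$ errs with probability at least $\frac14e^{-22nh^2/t}$, either on this pair or on the pair with $f_0$ and $f_1$ exchanged.
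\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:head}. At high confidence, an unrestricted rule thus needs $\Theta((t/h^2)\log(1/\delta))$ items in the worst case to detect a lead $h$ at depth $t$. This is the reason for the yardstick $\sqrt t$ in Definition~\ref{def:better}.

Comparing with Theorem~\ref{thm:global}, direct comparison needs order $\eps^{-2}\log(1/\delta)$ items and every ranking measure needs order $\eps^{-4}\log(1/\delta)$. The only property of a measure that our lower bound uses is that its strict preferences on one dataset contain no cycle. The gap is therefore the price of transitivity.

\subsection{Results for Other Yardsticks}\label{sec:other}

The optimality of discounted sums does not depend on the choice of $\sqrt t$.

\begin{theorem}\label{thm:alpha}
Let $0\le\alpha<3/2$ and $\alpha\ne1$. Replace $\eps\sqrt t$ by $\eps t^{\alpha/2}$ in Definition~\ref{def:better}, and put $m(t)=t^{-\alpha}$ in \eqref{eq:defs}. Then Theorems~\ref{thm:global}--\ref{thm:unique} hold for NDCG with discount $r^{1-\alpha}$ if $\alpha>1$, and with discount $n^{1-\alpha}-r^{1-\alpha}$ if $\alpha<1$.
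\end{theorem}

For binary labels, AUC is thus optimal when leads are not standardized ($\alpha=0$). The discount $r^{-\beta}$ with $0<\beta<1/2$ is optimal for the yardstick $t^{(1+\beta)/2}$.

We note the limits of these results. The constants are sharp only as $\eps\to0$ and at high confidence. The hardest pairs have discontinuous slopes, and another measure may do better on a class of smooth curves. Theorems~\ref{thm:local} and~\ref{thm:unique} concern binary relevance. Finally, efficiency says nothing about a discount beyond its limiting shape in our analysis, and Theorem~\ref{thm:unique} does not address pairs with equal mean precision.

\appendix

\section{Proof of Theorems \ref{thm:global} and \ref{thm:local}: the Key Lemmas}\label{app:key}

We work with $m(t)=t^{-\alpha}$ for a fixed $0\le\alpha<3/2$, so Theorem~\ref{thm:alpha} is proved along with the case $\alpha=1$. Thus $f_0$ is $\eps$-better if $\Delta\ge0$ and $\Delta(t)^2m(t)\ge\eps^2$ for some $t$. Let $M^*$ be standard NDCG if $\alpha=1$, and the measure in Theorem~\ref{thm:alpha} otherwise. Write
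\[
w(s)=\int_s^1m(t)\ud t,\qquad \|\nu\|_*=\int_0^1\sqrt t\,|\nu(t)|\ud t .
\]
We have $\|m\|_*<\infty$, and $m$ can be approximated in this norm by functions in $C^1[0,1]$.

\begin{lemma}\label{lem:sigma}
The maps $P\mapsto\sigma(P)$ and $P\mapsto G_i$ are continuous on $\mc P$, the latter in the uniform norm. The supremum $V$ is positive and is attained at a binary tie. For $\alpha=1$ we have $\pi^2/12\le V\le\pi^2/3$.
\end{lemma}

\begin{lemma}\label{lem:upper}
(a) For every $\theta>0$ there are $C,\eps_0>0$ such that, for all $n$ and $\eps\le\eps_0$, the measure $M^*$ errs on any $\eps$-separated pair $P$ with probability at most $C\exp(-n\eps^4/(2(\sigma(P)+\theta)^2))$.

(b) For every $h>0$ there are $C,c>0$ such that $M^*$ errs with probability at most $Ce^{-cn}$ whenever $\Delta\ge0$ and $\|\Delta\|_\infty\ge h$.
\end{lemma}

The last lemma provides the cycle.

\begin{lemma}\label{lem:cycle}
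Let $T$ be a binary tie with $\sigma=\sigma(T)>0$, let $\mc N$ be a neighborhood of $T$, and let $\theta>0$. There are a probability measure $P$ on labeled instances, a bounded random variable $B$ with $\E_PB=0$, and a constant $C$ with the following property. For every small $\eps$ there are ranking functions $g_0,g_1,\dots,g_L=g_0$ with $L\le C\eps^{-2}$, and a number $0<\lambda\le C\eps^2$, such that:
\begin{enumerate}
\item[(i)] under $\mathrm dQ_j=(1+(-1)^j\lambda B)\ud P$, the function $g_j$ is $\eps$-better than $g_{j-1}$, and these two functions, listed in a suitable order, form a pair in $\mc N$ $(1\le j\le L)$;
\item[(ii)] $\lambda^2\,\E_PB^2\le(1+\theta)\eps^4/\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Part (a) follows from Lemma~\ref{lem:upper}(a) and the continuity of $\sigma$.

For (b), take the cycle of Lemma~\ref{lem:cycle}, and let $E_j$ be the event $M(g_j,S_n)\le M(g_{j-1},S_n)$. Since $g_L=g_0$, every dataset belongs to some $E_j$. Hence $P^n(E_j)\ge1/L$ for some $j$. Under $Q_j$, this event is an error. H\"older's inequality gives
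\[
P^n(E_j)\le Q_j^n(E_j)^{\theta/(1+\theta)}\big(\E_P(1\pm\lambda B)^{-\theta}\big)^{n/(1+\theta)} .
\]
Moreover $\E_P(1\pm\lambda B)^{-\theta}=1+\frac12\theta(1+\theta)\lambda^2\E_PB^2+O(\lambda^3)$. For small $\eps$ it follows that
\[
Q_j^n(E_j)\ge L^{-(1+\theta)/\theta}\exp\big(-(1+\theta)^3n\eps^4/(2\sigma^2)\big).
\]
As $L\le C\eps^{-2}$ and $\theta$ is arbitrary, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
The lower bound is Theorem~\ref{thm:local}(b) at a binary tie attaining $V$. For the upper bound, fix $\theta'>0$. By Lemma~\ref{lem:sigma} and compactness, there is $h>0$ such that $\|\Delta\|_\infty<h$ implies $\sigma(P)\le\sqrt V+\theta'$. Apply Lemma~\ref{lem:upper}(a), with tolerance $\theta'$, to these pairs, and Lemma~\ref{lem:upper}(b) to the others. Taking $\theta'$ and then $\eps_0$ small gives the result.
\end{proof}

\section{Proofs of the Key Lemmas}\label{app:lemmas}

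The claims stated in this appendix are proved in Appendix~\ref{app:claims}. Let $\psi_G^\nu$ and $\sigma_\nu$ be defined like $\psi_G$ and $\sigma$, with $\nu$ in place of $m$. Since $\|(Y-\eta(t))\mathbf 1\{U\le t\}\|_2\le\sqrt t$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\|\psi^\nu_G(U,Y)-\psi_G(U,Y)\|_2\le\|\nu-m\|_*,\qquad|\sigma_\nu-\sigma|\le2\|\nu-m\|_*,\qquad\sigma\le2\|m\|_* .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sigma}]
Under weak convergence the gain curves converge pointwise, because $U_i$ has no atoms. They are $1$-Lipschitz, so they converge uniformly. For $\nu\in C^1[0,1]$, integration by parts shows that the continuous functions $\psi_{G_i}^\nu$ then converge uniformly. Thus $\sigma_\nu$ is continuous, and by \eqref{eq:mink} so is $\sigma$.

The ties form a compact set, so $V$ is attained. Replace $Y$ by a Bernoulli variable with mean $Y$. This preserves the gain curves. It does not decrease $\sigma$, because $\psi_G$ is affine in $y$. So $V$ is attained at a binary tie.

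At a tie, $Z=\psi_G(U_0,Y)-\psi_G(U_1,Y)$ satisfies $|Z|\le|w(U_0)-w(U_1)|$. By the rearrangement inequality, $V\le\E(w(U)-w(1-U))^2$ with $U$ uniform. If $Y$ is a fair coin independent of $U_0$, and $U_1=1-U_0$, then $\sigma^2$ is one quarter of this quantity. For $\alpha=1$ the quantity is $\E\log^2(U/(1-U))=\pi^2/3$.
\end{proof}

For Lemma~\ref{lem:upper} we need three claims. Put $\xi_i=\hat G_i-G_i$.

\begin{claim}\label{cl:noise}
For all $t,u>0$ and all $\nu$,
\[
\Pr[|\xi_i(t)|\ge u]\le4e^{-nu^2/(10t)},\qquad\Pr\Big[\Big|\int_0^1\xi_i\nu\Big|\ge u\Big]\le5e^{-nu^2/(20\|\nu\|_*^2)} .
\]
\end{claim}

\begin{claim}\label{cl:linear}
Let $\nu\in C^1[0,1]$. Then $\int\xi_i\nu$ equals the sample mean of $\psi^\nu_{G_i}(U_i,Y)-\E\psi^\nu_{G_i}(U_i,Y)$ plus a remainder $r_i$. This remainder satisfies $\Pr[|r_i|\ge u]\le Ce^{-cnu}$ for all $u>0$, where $C,c>0$ depend only on $\nu$.
\end{claim}

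\begin{claim}\label{cl:signal}
There are functions $m_n\ge1/3$ with $\|m_n-m\|_*\to0$, and numbers $e_n=o(n^{-1/2})$, such that:
\begin{enumerate}
\item[(i)] $M^*(f_0,S_n)>M^*(f_1,S_n)$ whenever $\int\hat\Delta\,m_n>e_n$;
\item[(ii)] $\int\Delta\,m_n\ge\eps^2-e_n$ whenever $f_0$ is $\eps$-better than $f_1$;
\item[(iii)] $\int\Delta\,m_n\ge\|\Delta\|_\infty^2/3$ whenever $\Delta\ge0$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Part (b) follows from Claim~\ref{cl:signal}(i),(iii) and Claim~\ref{cl:noise}.

For (a), let $f_0$ be the better function. We may assume $n\eps^4\ge1$, since otherwise the bound holds with $C=e^{1/(2\theta^2)}$. Fix small $\gamma,\rho>0$ and $\nu\in C^1[0,1]$ with $\|\nu-m\|_*\le\rho$. For small $\eps$ we then have $2e_n\le\gamma\eps^2$ and $\|m_n-\nu\|_*\le2\rho$. By Claim~\ref{cl:signal}, an error implies
\[
\int(\xi_0-\xi_1)m_n\le-(1-\gamma)\eps^2 .
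\]
By Claim~\ref{cl:linear}, the left side is a mean of bounded centered i.i.d.\ variables of variance $\sigma_\nu^2$, plus the four terms $\pm r_i$ and $\pm\int\xi_i(m_n-\nu)$. So either the mean is at most $-(1-2\gamma)\eps^2$, or one of the four terms has absolute value at least $\gamma\eps^2/4$. By Bernstein's inequality, \eqref{eq:mink} and Claims~\ref{cl:noise} and~\ref{cl:linear}, this has probability at most
\[
\exp\Big(-\frac{(1-2\gamma)^2n\eps^4}{2(\sigma+2\rho)^2+C_\nu\eps^2}\Big)+10\exp\Big(-\frac{\gamma^2n\eps^4}{1280\rho^2}\Big)+2Ce^{-c\gamma n\eps^2/4}.
\]
Choose $\gamma$, then $\rho$ and $\nu$, and then $\eps_0$. Since $\sigma\le2\|m\|_*$, each exponent can be made at least $n\eps^4/(2(\sigma+\theta)^2)$ in absolute value, uniformly in $P$.
\end{proof}

Lemma~\ref{lem:cycle} uses a geometric description of binary ranking functions. Fix $p=\Pr[Y=1]\in(0,1)$ and let $q=1-p$. Here a \emph{curve} is a nondecreasing $1$-Lipschitz function $G$ with $G(0)=0$ and $G(1)=p$.

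\paragraph{Regions.} Order the rectangle $\Omega=[0,q]\times[0,p]$ by setting $(x,y)\preceq(x',y')$ if $x\ge x'$ and $y\le y'$. The \emph{depth} of the point $(x,y)$ is $x+y$. A \emph{region} is a closed subset of $\Omega$ that is downward closed for $\preceq$ and contains the bottom and right edges. Curves and regions correspond bijectively through
\[
R=\{(x,y)\in\Omega:y\le G(x+y)\},\qquad G(t)=\max\{y:(t-y,y)\in R\}.
\]
Thus $R$ is the area under the path $t\mapsto(t-G(t),G(t))$, which is the unnormalized ROC curve. We use $R$ and $G$ interchangeably, and we measure the distance between regions by the uniform distance between their curves. For $R'\subset R$, a change of variables gives
\begin{equation}\label{eq:area}
\Phi(R)-\Phi(R')=\iint_{R\setminus R'}m(x+y)\ud x\ud y .
\end{equation}

An \emph{$\eps$-square} is an open axis-parallel square in $\Omega$ whose side $h$ and center depth $t$ satisfy $h^2m(t)\ge\eps^2$. If $R'\subset R$ and $R\setminus R'$ contains an $\eps$-square, then the curves differ by at least $h$ at $t$. So $R$ is $\eps$-better than $R'$.

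A \emph{product map} is a map of $\Omega$ that applies an increasing homeomorphism to each coordinate. It takes regions to regions. Suppose its difference quotients lie in $[1-\kappa,1+\kappa]$. Then it moves curves by $O(\kappa)$. It also takes an $\eps$-square to a rectangle with sides at least $(1-\kappa)h$ and center depth at most $(1+\kappa)t$. This rectangle contains a $(1-2\kappa)\eps$-square.

\paragraph{Orders.} An \emph{order} is a random variable $W$ that is uniform on $[0,p]$ given $Y=1$ and uniform on $[0,q]$ given $Y=0$. Given a region $R$ with curve $G$, let $[R,W]$ be the ranking function with depth
\[
U=\min\{t:G(t)\ge W\}\ \text{ if }Y=1,\qquad U=\min\{t:t-G(t)\ge W\}\ \text{ if }Y=0 .
\]
We take $Y$ and $W$ to be part of the instance. The variable $U$ is uniform and the gain curve is $G$. Conversely, every ranking function with binary labels has this form almost surely, with $W=G(U)$ if $Y=1$ and $W=U-G(U)$ if $Y=0$.

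Put $\psi_R(W,Y)=\psi_G(U,Y)$. This is nonincreasing in $W$ when $Y=1$ and nondecreasing when $Y=0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of functions of $(W,Y)$.

\paragraph{Tilts.} A \emph{tilt} is a bounded function $\varphi(W,Y)$ with $\E[\varphi\mid Y]=0$. It defines the vector field
\[
v_\varphi(x,y)=\Big(\int_0^x\varphi(s,0)\ud s,\ \int_0^y\varphi(s,1)\ud s\Big).
\]
Suppose $\|\varphi\|_\infty\le1/2$ and the law of $(W,Y)$ is reweighted by $1+\varphi$. Then the masses of irrelevant and relevant items above a given score change from $z=(x,y)$ to $z+v_\varphi(z)$. So the same function $[R,W]$ now has region $(\id+v_\varphi)R$. We call a field $v$ \emph{upward} if $z\preceq z+v(z)$ for all $z$. If $v_\varphi$ is upward, then $R\subset(\id+v_\varphi)R$.

\begin{claim}\label{cl:flux}
(i) If $R_k\to R$, then the depth under $[R_k,W]$ converges almost surely to the depth under $[R,W]$, and $\|\psi_{R_k}-\psi_R\|_2\to0$.

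(ii) Uniformly over regions $R$ and tilts with $\|\varphi\|_\infty\le1/2$,
\[
\Phi((\id+v_\varphi)R)-\Phi(R)=\langle\varphi,\psi_R\rangle+O(\|\varphi\|_\infty^2).
\]
\end{claim}

\begin{claim}\label{cl:ladder}
Let $R\subset R'$ be regions with $A=\Phi(R')-\Phi(R)>0$, and let $\theta\in(0,1)$. For every small $\eps$ there are an even $L\in[(1-\theta)A\eps^{-2},A\eps^{-2}]$ and regions $R=R_0\subset R_1\subset\dots\subset R_L=R'$ such that every $R_j\setminus R_{j-1}$ contains an $\eps$-square.
\end{claim}

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
Since $\sigma>0$, we have $0<p<1$. Write the two functions of $T$ as $[R,W_0]$ and $[R,W_1]$, and let $P$ be the law of $(W_0,W_1,Y)$. We prove (ii) with $1+O(\theta)$ in place of $1+\theta$, for small $\theta$, which suffices.

\emph{Step 1: the direction of the perturbation.} Let $\chi$ be $\psi_R$ clipped to $[-K,K]$, and put
\[
Z=\psi_R(W_0,Y)-\psi_R(W_1,Y),\qquad B=\chi(W_0,Y)-\chi(W_1,Y),\qquad\Lambda=\E[BZ].
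\]
Clipping is monotone and $1$-Lipschitz, so $\E B^2\le\Lambda$. As $K\to\infty$, $\Lambda\to\E Z^2=\sigma^2$. Fix $K$ such that $\Lambda\ge(1-\theta)\sigma^2$.

Since $\E[B\mid Y]=0$, the functions $\varphi_i=(-1)^i\E[B\mid W_i,Y]$ are tilts, bounded by $2K$. Let $v_i=v_{\varphi_i}$ and $v=v_0+v_1$. The second coordinate of $v_i$ is
\[
b_i(y)=\E\big[(\chi(W_i,1)-\chi(W_{1-i},1))\mathbf 1\{Y=1,W_i\le y\}\big].
\]
This is nonnegative, because $\chi(\cdot,1)$ is nonincreasing and $W_0,W_1$ have the same law given $Y$. In the same way the first coordinate is nonpositive. So $v_0$ and $v_1$ are upward. Also $\langle\varphi_0+\varphi_1,\psi_R\rangle=\Lambda$.

\emph{Step 2: the cycle.} Let $\Theta_s=\id+sv$. Fix a small $\tau>0$. Then $R\subset\Theta_\tau R$, and Claim~\ref{cl:flux} gives $\Phi(\Theta_\tau R)-\Phi(R)\ge(1-\theta)\tau\Lambda$. Apply Claim~\ref{cl:ladder} with $(1+\theta)\eps$ in place of $\eps$. We obtain regions $R=R_0\subset\dots\subset R_L=\Theta_\tau R$, with $L$ even, $L\le C\eps^{-2}$ and
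\[
d:=\tau/L\le(1+O(\theta))\eps^2/\Lambda .
\]
Define
\[
g_j=\big[\Theta_{jd}^{-1}R_j,\ W_{j\bmod2}\big],\qquad\lambda=(1+\theta)d .
\]
Then $g_L=g_0=[R,W_0]$. Also $\lambda^2\E B^2\le\lambda^2\Lambda\le(1+O(\theta))\eps^4/\sigma^2$, which is (ii).

\emph{Step 3: each step is an improvement under $Q_j$.} Let $i=j\bmod2$. Under $Q_j$, the law of $(W_i,Y)$ is reweighted by $1+\lambda\varphi_i$, and that of $(W_{1-i},Y)$ by $1-\lambda\varphi_{1-i}$. Hence $g_j$ and $g_{j-1}$ have regions $\Psi R_j$ and $\Psi'R_{j-1}$, where
\[
\Psi=(\id+\lambda v_i)\circ\Theta_{jd}^{-1},\qquad\Psi'=(\id-\lambda v_{1-i})\circ\Theta_{(j-1)d}^{-1}.
\]
We show that $\Psi'z\preceq\Psi z$ for all $z$. Let $b=b_0+b_1$, and let $y,y'$ be the second coordinates of $\Theta_{jd}^{-1}z$ and $\Theta_{(j-1)d}^{-1}z$. Then $y+jd\,b(y)=y'+(j-1)d\,b(y')$. Since $b$ is $4K$-Lipschitz,
\[
0\le y'-y\le d\,b(y)/(1-4K\tau).
\]
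For small $\tau$ and $\eps$ we have $1+2K\lambda\le(1+\theta)(1-4K\tau)$. Therefore
\[
y'-\lambda b_{1-i}(y')\le y-\lambda b_{1-i}(y)+(1+2K\lambda)(y'-y)\le y-\lambda b_{1-i}(y)+\lambda b(y)=y+\lambda b_i(y).
\]
The first coordinate is handled in the same way, with the signs reversed.

It follows that $\Psi'R_{j-1}\subset\Psi R_{j-1}\subset\Psi R_j$. The set $\Psi(R_j\setminus R_{j-1})$ contains the image of a $(1+\theta)\eps$-square. The difference quotients of $\Psi$ are $1+O(K\tau)$, so for small $\tau$ this image contains an $\eps$-square. Thus $g_j$ is $\eps$-better than $g_{j-1}$ under $Q_j$.

Finally, every region $\Theta_{jd}^{-1}R_j$ is within $O(K\tau)$ of $R$. Passing from $P$ to $Q_j$ changes all probabilities, and hence all depths, by $O(K\lambda)$. List first the function built on $W_0$. By Claim~\ref{cl:flux}(i), the pair lies in $\mc N$ for every $j$, once $\tau$ and then $\eps$ are small.
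\end{proof}

\section{Proofs of the Technical Claims}\label{app:claims}

In the first two proofs we drop the index of the ranking function and let $(U_k,Y_k)$, $k\le n$, denote the sample. Put $F_n(t)=\frac1n\sum_k\mathbf 1\{U_k\le t\}$ and $\bar G_n(t)=\frac1n\sum_kY_k\mathbf 1\{U_k\le t\}$.

\begin{proof}[Proof of Claim \ref{cl:noise}]
Both $\hat G(t)$ and $G(t)$ lie in $[0,t]$, so we may assume $u\le t$. The function $\hat G$ is $1$-Lipschitz and $\hat G(F_n(t))=\bar G_n(t)$. Hence
\[
|\xi(t)|\le|F_n(t)-t|+|\bar G_n(t)-G(t)| .
\]
Each term is the deviation of a mean of i.i.d.\ variables in $[0,1]$ with variance at most $t$. Bernstein's inequality at level $u/2\le t/2$ gives the first bound.

Integrating that bound gives $\E\exp(n\xi(t)^2/(20t))\le5$. Jensen's inequality for the probability density $\sqrt t|\nu(t)|/\|\nu\|_*$ then gives $\E\exp(n(\int\xi\nu)^2/(20\|\nu\|_*^2))\le5$. The second bound follows by Markov's inequality.
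\end{proof}

\begin{proof}[Proof of Claim \ref{cl:linear}]
Let $w_\nu(s)=\int_s^1\nu$. Integration by parts and Taylor's formula give
\begin{align*}
\int\hat G\nu&=\frac1n\sum_kY_kw_\nu(F_n(U_k))+O(1/n)\\
&=\frac1n\sum_kY_kw_\nu(U_k)-\int\nu(u)(F_n(u)-u)\ud\bar G_n(u)+O\big(\|F_n-\id\|_\infty^2+1/n\big).
\end{align*}
Also $\int G\nu=\E[Yw_\nu(U)]$. Replacing $\mathrm d\bar G_n$ by $\mathrm dG$ produces the sample mean in the claim. The error of this replacement is $n^{-2}\sum_{k,l}H_{kl}$, where
\[
H_{kl}=Y_l\nu(U_l)(\mathbf 1\{U_k\le U_l\}-U_l)-\int\nu(u)(\mathbf 1\{U_k\le u\}-u)\ud G(u).
\]
The diagonal contributes $O(1/n)$. For $k\ne l$, the kernel is bounded by $2\|\nu\|_\infty$ and has mean zero in either argument when the other is fixed. A $U$-statistic of order two with such a kernel $H$ exceeds $u$ in absolute value with probability at most $C\exp(-cnu/\|H\|_\infty)$, for absolute constants $C,c$ \cite[Proposition 2.3]{AG}. Further, $\Pr[\|F_n-\id\|_\infty^2\ge u]\le2e^{-2nu}$ \cite{Massart}. The terms of order $1/n$ are absorbed by enlarging $C$.
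\end{proof}

\begin{proof}[Proof of Claim \ref{cl:signal}]
Suppose $\Delta\ge0$ and $\Delta(t)\ge h$. Since $\Delta$ is $1$-Lipschitz and vanishes at the endpoints, $[t-h,t+h]\subset[0,1]$ and $\Delta(s)\ge h-|s-t|$. By Jensen's inequality,
\begin{equation}\label{eq:tent}
\int\Delta\,\nu\ge h^2\nu(t)\qquad\text{for every convex }\nu\ge0 .
\end{equation}
This gives (iii) whenever $m_n\ge1/3$. Both lists have the same total gain and the same ideal DCG. So the verdict of NDCG is the sign of the difference of the DCG values, and this sign is unchanged by a positive affine transformation of the discount.

Let $\alpha\ne1$ and take $m_n=m$. Then (ii) is \eqref{eq:tent}. The discount is a positive affine function of $w(r/n)$. Since $w$ is decreasing,
\[
\Big|\frac1n\sum_ry_{(r)}w(r/n)-\int\hat G\,m\Big|\le\int_0^1w-\frac1n\sum_{r=1}^nw(r/n)\le\int_0^{1/n}w=o(n^{-1/2}).
\]
This gives (i).

Let $\alpha=1$ and $\ell=\log(n+2)$. Put $w_n(s)=\ell^2/\log(2+ns)$ and
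\[
m_n(t)=-w_n'(t)=\frac{1}{t+2/n}\cdot\frac{\ell^2}{\log^2(2+nt)}\ \ge\ \frac1{t+2/n}\ \ge\ \frac13 .
\]
On $((r-1)/n,r/n)$ the function $w_n/\ell^2$ lies between $D(r+1)$ and $D(r)$. Hence
\[
\frac{\ell^2}{n}\big(\DCG(f_0,S_n)-\DCG(f_1,S_n)\big)=\int\hat\Delta\,m_n+O(\ell^2/n),
\]
which gives (i). If $\Delta(t)\ge\eps\sqrt t$, then $t\ge\eps^2$. So \eqref{eq:tent} gives $\int\Delta\,m_n\ge\eps^2t/(t+2/n)\ge\eps^2-2/n$, which is (ii).

Finally, $m_n(t)\to1/t$ pointwise, and $m_n(t)\le4/t$ for $t\ge n^{-1/2}$. The interval $[0,n^{-1/2}]$ contributes $O(\ell^2n^{-1/4})$ to $\|m_n-m\|_*$. Dominated convergence gives $\|m_n-m\|_*\to0$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:flux}]
(i) Quantile functions converge almost everywhere when the distribution functions converge. This gives the statement on depths. For $\nu\in C^1[0,1]$, the functions $\psi^\nu_{R_k}$ then converge boundedly and almost surely. Now use \eqref{eq:mink}.

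(ii) Let $\kappa=\|\varphi\|_\infty$. After reweighting, the depth $U$ becomes $U+c(U)$, where $c(u)=\E[\varphi\mathbf 1\{U\le u\}]$ and $|c(u)|\le\kappa u$. The new value of $\Phi$ is $\E[(1+\varphi)Yw(U+c(U))]$. Since $m$ is a power,
\[
w(u+c(u))=w(u)-c(u)m(u)+O(\kappa^2u\,m(u)),
\]
and $u\,m(u)$ is integrable. So, up to $O(\kappa^2)$, the change in $\Phi$ is
\[
\E[\varphi Yw(U)]-\int_0^1\eta\,m\,c=\E\Big[\varphi\int_U^1(Y-\eta(t))m(t)\ud t\Big]=\langle\varphi,\psi_R\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:ladder}]
The set $R'\setminus R$ differs from its interior by a null set. Take a square grid in the plane and keep the closed cells that lie in this interior. For a cell $\mc C$, let $m_{\mc C}$ be the minimum of $m(x+y)$ on $\mc C$. By \eqref{eq:area}, we can fix the mesh $\gamma$ so small that $\sum_{\mc C}\gamma^2m_{\mc C}\ge(1-\theta/2)A$.

In each cell place a grid of $\lfloor\gamma/h\rfloor^2$ open squares of side $h=\eps/\sqrt{m_{\mc C}}$. They are $\eps$-squares. Discard one if their number is odd. For small $\eps$, the number $L$ that remains lies in the stated interval.

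List the cells row by row from the bottom, going from right to left in each row. List the squares within each cell in the same way. Every square then lies entirely above, or entirely to the left of, each earlier square. So it does not meet the downward closure of any earlier closed square. For $j<L$, let $R_j$ be the union of $R$ with the downward closures of the first $j$ closed squares, and let $R_L=R'$. Then $R_j\setminus R_{j-1}$ contains the $j$th square.
\end{proof}

\section{Proof of the Characterization Theorem}\label{app:unique}

Let $M$ be efficient and fix $p\in(0,1)$. For curves $G,G'$, the \emph{independent pair} $(G,G')$ consists of $[G,W_0]$ and $[G',W_1]$, where the orders are independent given $Y$. By Claim~\ref{cl:flux}(i), its law is continuous in $G$ and $G'$.

Write $G\rhd G'$ if, for this pair, the probability that $M$ does not strictly prefer the first function is at most $e^{-cn}$ for some $c>0$ and all large $n$. This relation is transitive: use three conditionally independent orders and a union bound. We establish $\rhd$ in two situations and then chain them together.

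\begin{lemma}\label{lem:dom}
If $G\ge G'$ and $G\ne G'$, then $H\rhd H'$ for all curves $H$ and $H'$ sufficiently close to $G$ and $G'$.
\end{lemma}

\begin{proof}
By efficiency, every binary tie has an open neighborhood $\mc N$ such that $\err_n(M,\eps,\mc N)$ decays exponentially in $n$ for every small $\eps$. Divide the segment from $G'$ to $G$ into short pieces. By compactness, we can arrange that the endpoints of each piece form an independent pair lying in one such neighborhood. By transitivity, we may therefore assume $(G,G')\in\mc N$. Fix $\eps,c>0$ such that $G$ is $2\eps$-better than $G'$ and $\err_n(M,\eps,\mc N)\le e^{-cn}$ for large $n$.

Let $H,H'$ be within $\gamma/2$ of $G,G'$. Define a new pair as a mixture.
\begin{itemize}
\item With probability $1-2\gamma$, draw an item from the independent pair $(H,H')$ and rescale both depths to $[\gamma,1-\gamma]$.
\item With probability $\gamma$, draw a relevant item with $U_0$ uniform on $[0,\gamma]$ and $U_1=1-U_0$.
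\item With probability $\gamma$, draw an irrelevant item with $U_1$ uniform on $[0,\gamma]$ and $U_0=1-U_1$.
\end{itemize}
The difference of the new gain curves is $\min(t,1-t)$ outside $[\gamma,1-\gamma]$. At $t=\gamma+(1-2\gamma)s$ it is
\[
\gamma+(1-2\gamma)(H-H')(s)\ge(1-2\gamma)(G-G')(s).
\]
For small $\gamma$, the new pair is therefore in $\mc N$, and its first function is $\eps$-better.

With probability $(1-2\gamma)^n$, all $n$ items come from the first component. In that case the two lists are distributed as for $(H,H')$. So the failure probability for $(H,H')$ is at most $(1-2\gamma)^{-n}e^{-cn}$, which decays exponentially when $\gamma$ is small.
\end{proof}

The next lemma uses the exact value of the optimal constant.

\begin{lemma}\label{lem:move}
Let $R^*$ be a region and $\varphi^*$ a tilt with $\langle\varphi^*,\psi_{R^*}\rangle>0$. Then $(\id+\tau v_\varphi)R\rhd R$ whenever $\tau>0$ is small enough, $R$ is close enough to $R^*$, and the tilt $\varphi$ is uniformly close enough to $\varphi^*$.
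\end{lemma}

\begin{proof}
Let $\psi=\psi_{R^*}-\E[\psi_{R^*}\mid Y]$. The independent tie $T=(R^*,R^*)$ has $\sigma^2(T)=2\|\psi\|_2^2>0$. Since $\langle\varphi^*,\psi\rangle>0$, we can fix a large $k$ with $\|\psi-\varphi^*/k\|_2<\|\psi\|_2$.

Let $\chi$ be obtained by clipping $\psi_{R^*}$ at a high level and subtracting the conditional mean given $Y$. Then $\chi$ is a tilt, and $v_\chi$ is upward by the monotonicity of $\psi_{R^*}$. As the level grows, $\chi\to\psi$ in $L^2$. So we may fix it such that $\langle\chi,\psi\rangle>0$ and
\[
J:=\frac{\|\chi-\varphi^*/k\|_2^2}{4\langle\chi,\psi\rangle^2}<\frac1{4\|\psi\|_2^2}=\frac1{2\sigma^2(T)} .
\]
Choose $J<J'<J''<1/(2\sigma^2(T))$. By efficiency, $T$ has a neighborhood $\mc N$ such that, for every small $\eps$,
\begin{equation}\label{eq:eff}
\err_n(M,\eps,\mc N)\le e^{-J''n\eps^4}\qquad\text{for all large }n .
\end{equation}

Fix a small $\theta>0$, and then $\tau,R,\varphi$ as in the statement. Let $\Theta=\id+\tau kv_\chi$. By Claims~\ref{cl:flux} and~\ref{cl:ladder}, for small $\eps$ there are regions $R=R_0\subset\dots\subset R_L=\Theta R$ such that each difference contains a $(1+\theta)\eps$-square and
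\[
L\ge(1-O(\theta))\,\tau k\langle\chi,\psi\rangle\,\eps^{-2}.
\]
For $s\in[0,1]$ put
\[
\varphi_s=\tau((1-s)k\chi+s\varphi),\qquad\Psi_s=(\id+v_{\varphi_s})\circ\Theta^{-1},
\]
and let $\Gamma_j=\Psi_{j/L}R_j$. Then $\Gamma_0=R$ and $\Gamma_L=(\id+\tau v_\varphi)R$. It suffices to show $\Gamma_j\rhd\Gamma_{j-1}$ for each $j$.

Consider the functions $[\Theta^{-1}R_j,W_0]$ and $[\Theta^{-1}R_{j-1},W_1]$ under two laws, in both of which the orders are independent given $Y$.
\begin{itemize}
\item Under $P'$, both orders are reweighted by $1+\varphi_s$, where $s=(j-\frac12)/L$. The regions are $\Psi_sR_j\supset\Psi_sR_{j-1}$. Because $\tau$ is small, their difference contains an $\eps$-square and the pair lies in $\mc N$. So \eqref{eq:eff} applies.
\item Under $Q$, the orders are reweighted by $1+\varphi_{j/L}$ and $1+\varphi_{(j-1)/L}$. This gives the independent pair $(\Gamma_j,\Gamma_{j-1})$.
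\end{itemize}
For each order, the two weights differ by $\pm\tau(\varphi-k\chi)/(2L)$. Adding the two contributions to the divergence gives
\[
\KL(Q\,\|\,P')=(1+O(\tau))\frac{\tau^2\|k\chi-\varphi\|_2^2}{4L^2}\le J'\eps^4,
\]
provided $\theta$, $\tau$ and $\|\varphi-\varphi^*\|_\infty$ are small.

Let $E$ be the event that $M$ does not strictly prefer the first function, and let $a=(J'+J'')\eps^4/2$. Then
\[
Q^n(E)\le Q^n\big[\log(\mathrm dQ^n/\mathrm dP'^n)>na\big]+e^{na}P'^n(E).
\]
The log-likelihood ratio of one item is bounded and has mean less than $a$. So the first term decays exponentially by Hoeffding's inequality. The second does so by \eqref{eq:eff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
The hypothesis forces $0<p<1$. Call a curve \emph{regular} if it is smooth with slope in $(0,1)$ throughout $[0,1]$. Regular curves are dense.

First let $H_0,H_1$ be regular with $\Phi(H_1)>\Phi(H_0)$, and let $H_s=(1-s)H_0+sH_1$. The region of $H_s$ is $\{y\le F_s(x)\}$, where $F_s:[0,q]\to[0,p]$ is an increasing diffeomorphism that depends smoothly on $s$. For $s<s'$, define a tilt $\varphi_{s,s'}$ by $\varphi_{s,s'}(\cdot,0)=0$ and
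\[
F_{s'}(F_s^{-1}(y))=y+(s'-s)\int_0^y\varphi_{s,s'}(u,1)\ud u .
\]
Then $\id+(s'-s)v_{\varphi_{s,s'}}$ maps the region of $H_s$ onto that of $H_{s'}$. As $s,s'\to s^*$, these tilts converge uniformly to a tilt $\varphi^*$. Since $\Phi$ is linear, Claim~\ref{cl:flux} gives
\[
\langle\varphi^*,\psi_{R^*}\rangle=\Phi(H_1)-\Phi(H_0)>0,
\]
where $R^*$ is the region of $H_{s^*}$. By Lemma~\ref{lem:move}, $H_{s'}\rhd H_s$ for all $s<s'$ in a neighborhood of $s^*$. Compactness of $[0,1]$ and transitivity give $H_1\rhd H_0$.

Now let $\Phi(G_0)>\Phi(G_1)$. Then $G_1$ is not the largest curve $\min(t,p)$, and $G_0$ is not the smallest curve $\max(0,t-q)$. Move $G_1$ slightly towards the largest curve and $G_0$ slightly towards the smallest, and approximate the results by regular curves $H_0$ and $H_1$ respectively. Since $\Phi$ is continuous, we can keep $\Phi(H_1)>\Phi(H_0)$. Lemma~\ref{lem:dom} and the previous paragraph give
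\[
G_0\rhd H_1\rhd H_0\rhd G_1 .
\]

The given functions $f_0,f_1$ need not form an independent pair. Adjoin an order $W$ that is independent of $(U_0,U_1)$ given $Y$, and let $f=[H_0,W]$. Then $(f_0,f)$ and $(f,f_1)$ are independent pairs. So $M(f_0,S_n)>M(f,S_n)>M(f_1,S_n)$ except with exponentially small probability.

A union bound over $n\ge N$ gives consistent distinguishability. Standard NDCG is efficient, so it prefers $f_0$ as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:discount}]
Let $\mu_n$ put mass $D_n(k)-D_n(k+1)$ at $k/n$, for $1\le k<n$. By summation by parts, the two DCG values differ by $n\int\hat\Delta\ud\mu_n$. We first show that, for Lipschitz $\zeta$ with compact support in $(0,1)$,
\begin{equation}\label{eq:pos}
\int\zeta(t)\frac{\mathrm dt}t>0\quad\Longrightarrow\quad\int\zeta\ud\mu_n>0\ \text{ for all large }n .
\end{equation}
By scaling, assume that $\zeta$ is $\frac12$-Lipschitz. Let $\Delta=\max(\zeta-\gamma,-\min(t,1-t))$, with $\gamma>0$ so small that $\int\Delta\ud t/t>0$. Then $\Delta<\zeta$ on $(0,1)$. Take the independent pair with curves $(t\pm\Delta(t))/2$.

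Near $0$ and near $1$ the slopes of these curves are $0$ or $1$. So, with probability tending to one, $\hat\Delta=\Delta$ on fixed intervals at both ends. Also $\hat\Delta\to\Delta$ uniformly in probability, by Claim~\ref{cl:noise} and the Lipschitz property. Hence $\hat\Delta\le\zeta$ with probability tending to one. By Theorem~\ref{thm:unique}, $\int\hat\Delta\ud\mu_n>0$ with probability tending to one. This proves \eqref{eq:pos}.

Fix such a function $\zeta_0$ with $\int\zeta_0\ud t/t=1$, and let $a_n=\int\zeta_0\ud\mu_n$, which is positive for large $n$. Apply \eqref{eq:pos} to $\gamma\zeta_0\pm(\zeta-\zeta_0\int\zeta\ud t/t)$ for every $\gamma>0$. This gives $a_n^{-1}\int\zeta\ud\mu_n\to\int\zeta\ud t/t$ for every Lipschitz $\zeta$ with compact support in $(0,1)$. Approximating the indicator of $[s,t)$ from above and below completes the proof.
\end{proof}

\section{Proof of the Head-to-Head Bounds}\label{app:head}

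\begin{proof}[Proof of Theorem \ref{thm:head}]
(a) Let $t_j=(j\eps/20)^2$ for $0\le j\le20/\eps$. By Claim~\ref{cl:noise}, except with probability $(160/\eps)e^{-n\eps^2/1000}$, we have $|\xi_i(t_j)|\le\eps\sqrt{t_j}/10$ for all $i$ and $j$. Every $t\in[0,1]$ has a grid point $t_j\le t$ with $t-t_j\le\eps\sqrt t/10$, and $\xi_i$ is $1$-Lipschitz. Hence $|\hat\Delta(t)-\Delta(t)|\le2\eps\sqrt t/5$ for all $t$. If $f_0$ is $\eps$-better, the first supremum is then at least $3\eps/5$ and the second is at most $2\eps/5$. The other case is symmetric.

(b) Let $s(u)$ equal $h/t$ on $[0,t]$, $-h/t$ on $(t,2t]$, and $0$ elsewhere. Take $U_0$ and $U_1$ independent, and binary $Y$ with $\Pr[Y=1\mid U_0,U_1]=\frac12+s(U_0)$. Then $\Delta(u)=\int_0^us$ is nonnegative, with maximum $h$ at $t$. Since $|s|\le1/4$, the divergence between this pair and the exchanged pair is at most
\[
\tfrac{16}3\,\E(s(U_0)-s(U_1))^2=\frac{64h^2}{3t}.
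\]
In any test between two laws, the larger error probability is at least $\frac14e^{-\KL}$ \cite[Theorem 2.2]{Tsybakov}. Applying this to the $n$-fold products gives the bound.
\end{proof}

\end{document}
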